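\documentclass{article}
\usepackage{geometry,amsmath,amsthm,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}_{\mu,L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{The Exact Minimax Optimality Gap for Smooth Nonconvex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ have curvature between $\mu<0$ and $L>0$. For every $N$, we determine the smallest $\tau$ for which a deterministic first-order method with $N$ oracle calls can guarantee $f(x_N)-f_*\le\tau\frac L2\|x_0-x_*\|^2$ in all dimensions, where $x_*$ is a global minimizer. This value was previously known only for $\mu\ge0$. It is attained by a fixed-step momentum method, and the lower bound comes from a resisting oracle that reshapes the function after each query. We also prove that, for every $N\ge2$, a method using one random bit has a strictly better guarantee in expectation than every deterministic method.
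\end{abstract}

\section{Introduction}

Consider a smooth function $f$ on $\R^d$ that need not be convex. Guarantees for first-order methods on such functions usually concern the gradient norm, because the \emph{optimality gap} $f(x_N)-\min f$ need not tend to zero. However, the gap can still be reduced by a large factor when the negative curvature of $f$ is small. This paper answers the following question: ``How close to the global minimum can $N$ gradients bring us without convexity?'' The next two subsections make the question precise and state the answer.

\subsection{Assumptions}

For $\mu<L$ and $L>0$, let $\calF$ be the set of differentiable functions $f$ on $\R^d$ that have a global minimizer and for which $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. We write $x_*$ for any global minimizer, $f_*=f(x_*)$, and $x^+=x-\frac1L\nabla f(x)$. Except when discussing earlier work, we assume $\mu<0$ and put
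\[
\nu=-\mu/L>0,\qquad \tau_\infty=\frac{\nu}{1+\nu}.
\]
The case $\nu=1$ is the usual assumption that $\nabla f$ is $L$-Lipschitz. We use the interpolation inequality in the following form (see \cite{thg}, and \cite{rgp} or \cite[Prop.~1.1]{kim} for negative $\mu$).

\begin{proposition}\label{prop:interp}
If $f\in\calF$, then for all $p,q\in\R^d$,
\[
f(p)\ge f(q)+\ip{\nabla f(q)}{p-q}+\frac1{2L}\|\nabla f(p)-\nabla f(q)\|^2-\frac{\tau_\infty L}2\|p^+-q^+\|^2 .
\]
\end{proposition}

Taking $p=x_*$ shows that every stationary point $q$ satisfies $f(q)-f_*\le\tau_\infty\frac L2\|q-x_*\|^2$.

A \emph{deterministic $N$-step method} is given a starting point $x_0$, evaluates $(f,\nabla f)$ at $N\ge1$ points, and returns a point $x_N$. Each query, and the output, may be any function of the previous answers. The method may know $N$, $\mu$, $L$, and a bound $R$ on $\|x_0-x_*\|$.

\subsection{History of the problem and results}

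For $\mu\ge0$, the criterion $(f(x_N)-f_*)/\|x_0-x_*\|^2$ is well understood. The exact rate of gradient descent, $x_{k+1}=x_k-\gamma\nabla f(x_k)$, was conjectured in \cite{dt14,thg} and proved by Kim \cite{kim}. For $\mu=0$, the best deterministic method is the optimized gradient method (OGM) \cite{dt14,kf}, as shown by Drori \cite{drori17}. For $\mu>0$, Drori and Taylor \cite{dt22,td23} determined the minimax value up to a constant factor, and Drori \cite{drori26} recently determined it exactly. For $\mu<0$, the exact analyses that we know of, such as \cite{rgp}, concern the gradient norm of a given method.

Our question comes from an asymmetry in \cite{kim}. There, the bound on the optimality gap is deduced from a ``mirror'' bound on the gradient norm. Kim observes that the mirror bound remains true for $\mu<0$, but states the bound on the gap only for $\mu\ge0$. A small change in his argument removes this restriction (Appendix~\ref{app:gd}).

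\begin{proposition}\label{prop:gd}
For $f\in\calF$, gradient descent with $\gamma\in(0,2/L)$ satisfies
\[
f(x_N)-f_*\le\max\left\{\frac{\nu}{1+\nu-(1+\gamma L\nu)^{-2N}},\,(1-\gamma L)^{2N}\right\}\frac{L\|x_0-x_*\|^2}2,
\]
and equality holds for some $f$ and some $x_0\ne x_*$.
\end{proposition}

Thus gradient descent has a global guarantee on nonconvex functions, with a constant that decreases to $\tau_\infty$. We want the best such guarantee over all methods. Given $\sigma>0$, consider the backward recursion
\begin{equation}\label{eq:rec}
u_{N-1}=\sqrt\sigma,\qquad
u_{k-1}=(1+\nu a_k)u_k+\sqrt{a_k(2+\nu a_k)(\sigma+\nu u_k^2)},\qquad a_k=1-u_k,
\end{equation}
for $k=N-1,\ldots,0$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a unique $\sigma>0$ for which $u_{N-1}<\cdots<u_0<u_{-1}=1$. Put $\tau_N=(\nu+\sigma)/(1+\nu)$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
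\item For every $d$ and every $f\in\calF$, the fixed-step method \eqref{eq:method} satisfies
\[
f(x_N)-f_*\le\tau_N\frac{L\|x_0-x_*\|^2}2 .
\]
\item Let $d\ge2N+2$ and $R>0$. For every deterministic $N$-step method, there is $f\in\calF$ with a global minimizer $x_*$ such that $\|x_0-x_*\|=R$ and $f(x_N)-f_*\ge\tau_NLR^2/2$.
\end{enumerate}
\end{theorem}

Setting $\nu=0$ in the formulas gives OGM and its rate. For $\nu=N=1$, they give one gradient step of length $\sqrt3/L$, with $\tau_1=4-2\sqrt3$. In general, the size of $\tau_N$ is as follows (Appendix~\ref{app:size}).

\begin{proposition}\label{prop:size}
We have $\tau_N=\tau_\infty\coth^2\Theta_N$, where $\Theta_N>0$ satisfies
\[
0\le\arsinh\sqrt\nu+N\arcosh(1+\nu)-\Theta_N\le\log4 .
\]
\end{proposition}

For fixed $\nu$, the excess $\tau_N-\tau_\infty$ therefore has order $(1+\nu+\sqrt{\nu^2+2\nu})^{-2N}$. By Proposition~\ref{prop:gd}, the excess of gradient descent has order at least $(1+2\nu)^{-2N}$. For small $\nu$, these are roughly $e^{-2\sqrt{2\nu}N}$ and $e^{-4\nu N}$. Another natural approach is to apply an accelerated method to the convexified function $f+\frac{|\mu|}2\|\cdot-x_0\|^2$, in the spirit of \cite{cdhs18}. Its standard analysis gives an excess of $O(1/N^2)$.

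The restriction to deterministic methods in Theorem~\ref{thm:main} cannot be removed.

\begin{theorem}\label{thm:random}
Let $N\ge2$. There are a number $\tau'<\tau_N$ and two fixed-step $N$-step methods such that, if one of the two is chosen by a fair coin, then
\[
\mathbb E f(x_N)-f_*\le\tau'\frac{L\|x_0-x_*\|^2}2
\]
for every $d$ and every $f\in\calF$.
\end{theorem}

A single coin flip was recently used in \cite{rand} to beat the best fixed-step method for reducing the gradient norm of convex functions. In Theorem~\ref{thm:random}, the comparison is with all deterministic methods, including adaptive ones. Our proof is perturbative. It does not determine the randomized minimax value, or whether randomization improves the exponent in Proposition~\ref{prop:size}.

\subsection{Previously known lower-bound technique}

The standard lower-bound argument \cite{ny,cdhs20,dt22} fixes one function that reveals at most one new coordinate per query, and rotates it to suit the method. One then bounds $f$ from below on the subspace revealed after $N$ queries. For $\mu\ge0$, it suffices to exhibit one stationary point of $f$ on that subspace, since such a point is a minimizer there. This step fails for $\mu<0$. Accordingly, the construction in \cite[\S3]{dt22} allows negative $\mu$, but the complexity bounds in \cite[\S4]{dt22} do not.

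Theorem~\ref{thm:random} points to a further difficulty. Against any fixed probability distribution of instances with $\|x_0-x_*\|\le R$, one of its two methods has mean gap at most $\tau'LR^2/2$. Hence no such distribution can establish Theorem~\ref{thm:main}(ii) when $N\ge2$.

\subsection{Our strategy}

We represent $f$ by a convex function and let the oracle choose the affine pieces of that function during the interaction. (For convex problems, hard instances that depend on the observed history appear in \cite{gsw}.) Each answer comes from a concave quadratic program, designed to keep many affine functions available as future pieces. The central estimate, Lemma~\ref{lem:key}, says that after $N$ queries a sufficiently high affine function is available for \emph{every} slope in the revealed subspace. The last piece can then be chosen to suit the output.

Section~\ref{sec:prelim} collects the identities that we need. Section~\ref{sec:upper} proves the upper bound, with a Lyapunov function modeled on the one in \cite{td23}. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:random} proves Theorem~\ref{thm:random}.

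\section{Preliminaries and notation}\label{sec:prelim}

From now on, $L=1$ and $\mu=-\nu$, which loses no generality. We write $t_+=\max\{t,0\}$ for real $t$.

\subsection{Properties of the coefficients}

\begin{lemma}\label{lem:exist}
There is $\sigma>0$ for which \eqref{eq:rec} gives $u_{N-1}<\cdots<u_0<u_{-1}=1$.
\end{lemma}

\begin{proof}
Run \eqref{eq:rec} with $a_k=(1-u_k)_+$. Then $u_{k-1}\ge u_k$, and each $u_k$ is continuous in $\sigma\in[0,1]$. We have $u_{-1}=0$ at $\sigma=0$ and $u_{-1}=1$ at $\sigma=1$. Let $\sigma^*>0$ be the smallest value at which $u_{-1}=1$. For $\sigma<\sigma^*$, all $u_k$ are less than $1$, so $\sqrt{2a_k\sigma}\le u_{k-1}-u_k<a_k$ for $k\ge0$. Hence $a_k>2\sigma$. At $\sigma=\sigma^*$ we thus have $a_k>0$ for $k\ge0$, which gives the strict inequalities.
\end{proof}

Fix any such $\sigma$. We will prove (i) and (ii) of Theorem~\ref{thm:main} for it. Since these two statements determine $\tau_N$, uniqueness of $\sigma$ follows.

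Put $a_{-1}=0$ and
\[
e_k=\sqrt{\sigma+\nu u_k^2},\qquad c_k=1+\nu a_k,\qquad r_k=\sqrt{a_k(2+\nu a_k)} .
\]
When an index $k\in\{0,\ldots,N-1\}$ is fixed, we drop it and use the subscript ``$-$'' for $k-1$. The recursion reads $u_-=cu+re$. Since $c^2-\nu r^2=1$, it is a hyperbolic rotation of the curve $e^2-\nu u^2=\sigma$:
\begin{equation}\label{eq:rot}
u_-=cu+re,\qquad e_-=ce+\nu ru,\qquad u=cu_--re_-,\qquad e=ce_--\nu ru_- .
\end{equation}
Using also $r^2=a(1+c)$, we obtain
\begin{gather}
u_-e-ue_-=\sigma r,\qquad ca_-+re_-=(1+\nu)a,\label{eq:id1}\\
a-a_-=\nu au+re=\frac ar(e+e_-).\label{eq:id2}
\end{gather}
In particular, $e+e_-\le r$, with equality for $k=0$. At the two ends, $e_{-1}^2=\sigma+\nu$ and $e_{N-1}^2=(1+\nu)u_{N-1}^2$.

\subsection{Passing to a convex function}

For $f\in\calF$, define
\[
s(x)=(1+\nu)x-x^+,\qquad
\Phi(x)=(1+\nu)\Big(f(x)-\frac12\|\nabla f(x)\|^2\Big)+\frac\nu2\|x^+\|^2 .
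\]
After multiplication by $1+\nu$, Proposition~\ref{prop:interp} becomes
\begin{equation}\label{eq:G}
G(p,q):=\Phi(p)-\Phi(q)-\ip{s(q)}{p^+-q^+}\ge0 .
\end{equation}

\begin{lemma}\label{lem:out}
Suppose that $x_*=0$ and $f_*=0$. For all $x,p\in\R^d$ and $a\in[0,1]$,
\[
(1+\nu)f(x)\le a\Phi(p)-\frac\nu2\|ap^+\|^2+\frac{1+\nu}2\|x-ap^+\|^2 .
\]
\end{lemma}

\begin{proof}
We have $x_*^+=0$ and $\Phi(x_*)=0$. Put $y=ap^+$. By $aG(p,x)+(1-a)G(x_*,x)\ge0$, the right-hand side is at least
\[
\Phi(x)+\ip{s(x)}{y-x^+}-\frac\nu2\|y\|^2+\frac{1+\nu}2\|x-y\|^2=(1+\nu)f(x)+\frac12\|y-x^+\|^2.\qedhere
\]
\end{proof}

Inequality \eqref{eq:G} says that $\Phi(x)$ and $s(x)$ are the value and a subgradient of a convex function at $x^+$. The next lemma goes in the opposite direction.

\begin{lemma}\label{lem:env}
Let $\Psi$ be a finite convex function, and suppose that $\xi$ minimizes $\Psi-\frac\nu2\|\cdot\|^2$. Define $f$ by
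\begin{equation}\label{eq:env}
(1+\nu)f(x)=\min_y\Big\{\Psi(y)-\frac\nu2\|y\|^2+\frac{1+\nu}2\|x-y\|^2\Big\}.
\end{equation}
Then $f\in\calF$, the point $\xi$ minimizes $f$, and $(1+\nu)f_*=\Psi(\xi)-\frac\nu2\|\xi\|^2$. If $(1+\nu)x-y\in\partial\Psi(y)$, then $y$ attains the minimum in \eqref{eq:env} and $\nabla f(x)=x-y$.
\end{lemma}

\begin{proof}
We have $f(x)=\frac1{1+\nu}M((1+\nu)x)-\frac\nu2\|x\|^2$, where $M(X)=\min_y\{\Psi(y)+\frac12\|X-y\|^2\}$ is the Moreau envelope of $\Psi$. The function $M$ is convex and $1$-smooth. If $X-y\in\partial\Psi(y)$, then $y$ attains the minimum and $\nabla M(X)=X-y$. The claims about $\xi$ follow by minimizing \eqref{eq:env} over $x$.
\end{proof}

\section{Proof of the upper bound}\label{sec:upper}

Put $z_{-1}=x_0$. For $k=0,\ldots,N-1$, the method computes
\begin{equation}\label{eq:method}
\begin{aligned}
x_k&=\frac{c_ka_{k-1}y_{k-1}+r_ke_{k-1}z_{k-1}}{(1+\nu)a_k},\\
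y_k&=x_k^+,\\
z_k&=\frac{r_k}{a_ke_k}(a_ky_k-a_{k-1}y_{k-1})-\frac{e_{k-1}}{e_k}z_{k-1},
\end{aligned}
\end{equation}
and it returns $x_N=a_{N-1}y_{N-1}+u_{N-1}z_{N-1}$. Terms multiplied by $a_{-1}=0$ are omitted. By \eqref{eq:id1} and \eqref{eq:id2}, the coefficients in the formulas for $x_k$ and $z_k$ sum to one. Hence the first line is consistent at $k=0$, and the method commutes with translations. We may therefore assume $x_*=0$ and $f_*=0$.

With Section~\ref{sec:random} in mind, we allow perturbations: a vector $\delta_k/(1+\nu)$ is added to the formula for $x_k$, and a vector $\delta_k'/e_k$ to the formula for $z_k$. Define
\begin{gather*}
Y_k=a_ky_k,\qquad Z_k=e_kz_k,\qquad D_k=Y_k-Y_{k-1},\qquad s_k=s(x_k),\\
\calE_k=a_k\Phi(x_k)-\frac\nu2\|Y_k\|^2+\frac12\|Z_k\|^2,\\
S_k=a_{k-1}G(x_{k-1},x_k)+(a_k-a_{k-1})G(x_*,x_k)\ge0 .
\end{gather*}
The perturbed iteration is then
\begin{equation}\label{eq:step}
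s=\nu Y_-+\frac{rZ_--D}a+\delta,\qquad Z=\frac raD-Z_-+\delta' .
\end{equation}

\begin{lemma}\label{lem:lyap}
We have $\calE_{-1}=\frac{\sigma+\nu}2\|x_0\|^2$ and $(1+\nu)f(x_N)\le\calE_{N-1}$. For $k=0,\ldots,N-1$,
\begin{equation}\label{eq:lyap}
\calE_k-\calE_{k-1}=-S_k+\ip{\delta_k}{D_k}+\ip{\delta_k'}{Z_k}-\frac12\|\delta_k'\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $e_{-1}^2=\sigma+\nu$. The second is Lemma~\ref{lem:out} with $x=x_N$, $p=x_{N-1}$, and $a=a_{N-1}$, because $(1+\nu)u_{N-1}^2=e_{N-1}^2$. For the third, note that $S_k=a_-\Phi(x_{k-1})-a\Phi(x_k)+\ip sD$. By the first equation in \eqref{eq:step} and $\frac1a+\frac\nu2=\frac{r^2}{2a^2}$,
\begin{align*}
\calE_k-\calE_{k-1}+S_k
&=\ip{s-\nu Y_-}D-\frac\nu2\|D\|^2+\frac12\|Z\|^2-\frac12\|Z_-\|^2\\
&=\ip\delta D+\frac12\|Z\|^2-\frac12\Big\|\frac raD-Z_-\Big\|^2 .
\end{align*}
Finally, $\frac raD-Z_-=Z-\delta'$.
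\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
With $\delta_k=\delta_k'=0$, Lemma~\ref{lem:lyap} gives $(1+\nu)f(x_N)\le\calE_{N-1}\le\cdots\le\calE_{-1}=\frac{\sigma+\nu}2\|x_0\|^2$.
\end{proof}

\begin{remark}
The proof uses $x_*$ only through the normalizations $x_*^+=0$ and $\Phi(x_*)=0$, which can be arranged for any point $p$. Hence
\[
f(x_N)\le f(p)-\frac12\|\nabla f(p)\|^2+\frac{\tau_N}2\|x_0-p^+\|^2\le f(p)+\frac1{2h_N}\|x_0-p\|^2,\qquad h_N=\frac1{\tau_N}-1 .
\]
So $f(x_N)$ is at most the Moreau envelope of $f$ at $x_0$ with parameter $h_N$. Conversely, such a guarantee with parameter $h$ gives the rate $1/(1+h)$, since $f(p)\le f_*+\frac12\|p-x_*\|^2$. By Theorem~\ref{thm:main}(ii), $h_N$ is therefore the largest proximal stepsize whose envelope value a deterministic $N$-step method can always reach. It tends to $1/|\mu|$, the stepsize beyond which the proximal subproblem can be nonconvex.
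\end{remark}

\section{Proof of the lower bound}\label{sec:lower}

Assume $x_0=0$. Denote the queries of the given method by $q_0,\ldots,q_{N-1}$ and its output by $q_N$.

\subsection{Reduction to nested subspaces}\label{sec:reduction}

Let $b_0,\ldots,b_N$ be the standard basis of $\R^{N+1}$, and let $V_k$ be the span of $b_0,\ldots,b_{k-1}$, with $V_0=\{0\}$. It suffices to treat the following game in $\R^{N+1}$. The method announces $q_k\in V_k$. For $k<N$, the oracle answers with a value and a gradient in $V_{k+1}$. After seeing $q_N$, the oracle must produce a function $f$ consistent with its answers.

This is the usual rotation argument \cite{ny,cdhs20}. When a method in $\R^d$ announces its $k$-th point, choose a unit vector $U_k$ orthogonal to $U_0,\ldots,U_{k-1}$ and to all points announced so far. This is possible since $d\ge2N+2$. Let $U$ have columns $U_0,\ldots,U_N$. Then $U^{\mathrm T}$ maps the $k$-th point into $V_k$, and neither this image nor the restriction of $U$ to $V_{k+1}$ depends on later columns. The function $x\mapsto f(U^{\mathrm T}x)$ belongs to $\calF$ because $\mu<0<L$, and $U$ maps minimizers of $f$ to its minimizers.

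\subsection{The resisting oracle}

We fix the future minimizer $\xi=(\xi_0,\ldots,\xi_N)$ in advance. For $k=0,\ldots,N-1$, put
\begin{equation}\label{eq:xi}
\beta_k=\frac{e_{k-1}}{e_k},\qquad w_{k+1}=\beta_k\Big(1-\frac{e_k}{r_k}\Big)w_k,\qquad \xi_k=\sqrt{\frac{r_kw_k}{e_k}},
\qquad\text{and}\qquad \xi_N=\sqrt{\frac{w_N}{\sqrt\sigma}} .
\end{equation}
All these numbers are positive if $w_0>0$. We choose $w_0$ so that $\|\xi\|=R$.

At step $k$, the oracle creates a point $y_k\in V_{k+1}$, a number $\Phi_k$, and an affine function $\ell_k$ on $\R^{N+1}$. The affine functions available at that step form the convex set
\[
\calK_k=\{\ell\text{ affine}:\ \nabla\ell\in V_k,\ \ \ell(y_i)\le\Phi_i\text{ for }0\le i<k\}.
\]
Given $q_k\in V_k$ with $k<N$, let $(\ell_k^\circ,\gamma_k)$ solve
\begin{equation}\label{eq:qp}
\max\Big\{\ell\big((1+\nu)q_k\big)-\frac12\|\nabla\ell\|^2-\frac{1+\beta_k}2\gamma^2\ :\ \ell\in\calK_k,\ \gamma\in\R,\ \ell(\xi)\le\gamma\xi_k\Big\}.
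\end{equation}
A solution exists: the feasible set is nonempty and closed, and the constraint at $\xi$ makes the superlevel sets of the objective bounded. Put
\[
\ell_k=\ell_k^\circ-\gamma_k\ip{b_k}{\cdot},\qquad y_k=(1+\nu)q_k-\nabla\ell_k,\qquad \Phi_k=\ell_k(y_k).
\]
Then $\ell_k(\xi)\le0$ and $\ip{b_k}{y_k}=\gamma_k$. The oracle answers
\begin{equation}\label{eq:answer}
\nabla f(q_k)=q_k-y_k,\qquad (1+\nu)f(q_k)=\Phi_k-\frac\nu2\|y_k\|^2+\frac{1+\nu}2\|q_k-y_k\|^2 .
\end{equation}

The next lemma shows that the answers are mutually consistent, and that every available affine function can be extended to the next coordinate.

\begin{lemma}\label{lem:oracle}
Let $0\le k<N$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The functions $\ell_0,\ldots,\ell_k$ belong to $\calK_{k+1}$.
\item If $(\ell,\gamma)$ is feasible for \eqref{eq:qp} and $p\in\R$, then
\[
\ell+p\ip{b_k}{\cdot}-\frac{((1+\beta_k)\gamma+p)^2}{4\beta_k}\in\calK_{k+1}.
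\]
\end{enumerate}
\end{lemma}

\begin{proof}
For feasible $(\ell,\gamma)$, the first-order optimality condition of \eqref{eq:qp} is
\[
(\ell-\ell_k^\circ)\big((1+\nu)q_k-\nabla\ell_k^\circ\big)\le(1+\beta_k)\gamma_k(\gamma-\gamma_k).
\]
The argument on the left is $y_k-\gamma_kb_k$, and both functions are constant along $b_k$. Since $\ell_k^\circ(y_k)=\Phi_k+\gamma_k^2$, we get
\begin{equation}\label{eq:vi}
\ell(y_k)\le\Phi_k+(1+\beta_k)\gamma\gamma_k-\beta_k\gamma_k^2 .
\end{equation}

(i) Use induction on $k$. For $i<k$, the pair $(\ell_i,0)$ is feasible, so \eqref{eq:vi} gives $\ell_i(y_k)\le\Phi_k$. The function $\ell_k$ equals $\Phi_k$ at $y_k$, and it agrees with $\ell_k^\circ\in\calK_k$ at $y_0,\ldots,y_{k-1}\in V_k$.

(ii) At $y_0,\ldots,y_{k-1}$, the new function is at most $\ell$. By \eqref{eq:vi}, its value at $y_k$ is at most
\[
\Phi_k+((1+\beta_k)\gamma+p)\gamma_k-\beta_k\gamma_k^2-\frac{((1+\beta_k)\gamma+p)^2}{4\beta_k}\le\Phi_k.\qedhere
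\]
\end{proof}

\subsection{An affine function for every slope}

\begin{lemma}\label{lem:key}
For every $p=(p_0,\ldots,p_{N-1},0)\in V_N$, there is $\ell\in\calK_N$ with $\nabla\ell=p$ and
\begin{equation}\label{eq:key}
\ell(0)+\frac{\|p\|^2}{2\nu}-\frac12\Big(\frac{\ell(\xi)_+}{\xi_N}\Big)^2\ge\frac\sigma2R^2 .
\end{equation}
\end{lemma}

\begin{proof}
Start from the constant function $\tilde\ell_0=w_0\in\calK_0$. Obtain $\tilde\ell_{k+1}\in\calK_{k+1}$ from $\tilde\ell_k$ by Lemma~\ref{lem:oracle}(ii), with slope $p_k$ and $\gamma=\tilde\ell_k(\xi)_+/\xi_k$. For $k=0,\ldots,N$, put $t_k=\tilde\ell_k(\xi)_+/w_k\ge0$ and
\[
P_k=\tilde\ell_k(0)+\sum_{j<k}\Big(\frac{p_j^2}{2\nu}-\frac\sigma2\xi_j^2\Big)-\frac12u_{k-1}w_k(1+t_k^2).
\]
Then $P_0=0$. Since $u_{N-1}=\sqrt\sigma$ and $w_N=\sqrt\sigma\,\xi_N^2$, the inequality $P_N\ge0$ is \eqref{eq:key} for $\ell=\tilde\ell_N$. It remains to prove $P_{k+1}\ge P_k$.

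{\it Step} 1. Fix $k$, and write $t=t_k$, $t'=t_{k+1}$, and $\zeta=\xi_k/r$. By \eqref{eq:xi},
\[
w_k=\zeta^2re,\qquad w_{k+1}=\zeta^2e_-(r-e),\qquad\gamma=\zeta et .
\]
Define $\omega$ by $p_k=\zeta(e_-\omega-et)$, and put $m=(t+\omega)/2$. Then $(1+\beta_k)\gamma+p_k=2\zeta e_-m$, so
\[
\tilde\ell_{k+1}(0)=\tilde\ell_k(0)-\zeta^2ee_-m^2,\qquad
\tilde\ell_{k+1}(\xi)\le tw_k+p_k\xi_k-\zeta^2ee_-m^2=\zeta^2e_-(r\omega-em^2).
\]
As $w_{k+1}t'^2=t'\tilde\ell_{k+1}(\xi)$, it follows that
\begin{equation}\label{eq:k1}
\frac12e_-(r-e)t'^2\le t'e_-(r\omega-em^2)-\frac12e_-(r-e)t'^2 .
\end{equation}

{\it Step} 2. By \eqref{eq:id1}, we have $-\sigma r^2+u_-re-ue_-(r-e)=uee_-$. Therefore,
\begin{equation}\label{eq:k2}
\frac{P_{k+1}-P_k}{\zeta^2}=\frac{uee_-}2-ee_-m^2+\frac{(e_-\omega-et)^2}{2\nu}+\frac{u_-re}2t^2-\frac u2e_-(r-e)t'^2 .
\end{equation}
The identities $e_-=ce+\nu ru$ and $e+\nu ru_-=ce_-$ from \eqref{eq:rot} give
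\begin{align*}
\frac{(e_-\omega-et)^2}{2\nu}+\frac{u_-re}2t^2
&=\frac{ee_-}{2\nu}(c\omega^2-2\omega t+ct^2)+\frac{ure_-}2\omega^2\\
&=ee_-\Big(\frac{2+\nu a}\nu(\omega-m)^2+am^2\Big)+\frac{ure_-}2\omega^2 .
\end{align*}
Substituting this and \eqref{eq:k1} into \eqref{eq:k2}, we obtain
\begin{equation}\label{eq:k3}
\frac{2(P_{k+1}-P_k)}{\zeta^2uee_-}\ge\frac{2(2+\nu a)}{\nu u}(\omega-m)^2+\frac re(\omega-t')^2+1-2m^2+2t'm^2-t'^2 .
\end{equation}

{\it Step} 3. By \eqref{eq:id2}, the reciprocals of the first two coefficients in \eqref{eq:k3} have sum
\[
\frac{\nu u}{2(2+\nu a)}+\frac er=\frac{\nu au+2re}{2r^2}\le\frac a{r^2}\le\frac12 .
\]
By the Cauchy--Schwarz inequality, the first two terms thus add up to at least $2(m-t')^2$. The right-hand side of \eqref{eq:k3} is consequently at least
\[
2(m-t')^2+1-2m^2+2t'm^2-t'^2=2t'(m-1)^2+(t'-1)^2\ge0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

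Let $q_N\in V_N$ be the output. Take $\ell$ from Lemma~\ref{lem:key} with $p=\nu q_N$, and put $\gamma_N=\ell(\xi)_+/\xi_N$ and $\ell_N=\ell-\gamma_N\ip{b_N}{\cdot}$. Define the convex function
\[
\Psi(y)=\max\Big\{\ell_0(y),\ldots,\ell_N(y),\ \frac\nu2(\|y\|^2-R^2)\Big\},
\]
and let $f$ be given by \eqref{eq:env}. Since $\ell_k(\xi)\le0$ for all $k$, the function $\Psi-\frac\nu2\|\cdot\|^2$ attains its minimum $-\frac\nu2R^2$ at $\xi$. By Lemma~\ref{lem:env}, $f\in\calF$, the point $\xi$ is a global minimizer, and $(1+\nu)f_*=-\frac\nu2R^2$.

We check that $f$ is consistent with the answers. Fix $i<N$. Lemma~\ref{lem:oracle}(i) gives $\ell_k(y_i)\le\Phi_i$ for $k<N$, with equality for $k=i$. Also, $\ell_N(y_i)=\ell(y_i)\le\Phi_i$. Lemma~\ref{lem:key} with $p=\nu y_i$ provides $\ell'\in\calK_N$ with $\ell'(0)\ge-\frac\nu2\|y_i\|^2$, so
\[
\Phi_i\ge\ell'(y_i)=\ell'(0)+\nu\|y_i\|^2\ge\frac\nu2\|y_i\|^2 .
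\]
Hence $\Psi(y_i)=\ell_i(y_i)=\Phi_i$ and $(1+\nu)q_i-y_i=\nabla\ell_i\in\partial\Psi(y_i)$. Lemma~\ref{lem:env} now gives \eqref{eq:answer}.

Finally, replace $\Psi$ by its minorant $\ell_N$ in \eqref{eq:env} at $x=q_N$. The resulting minimum is attained at $y=q_N+\gamma_Nb_N$, so \eqref{eq:key} yields
\[
(1+\nu)f(q_N)\ge\ell(0)+\frac\nu2\|q_N\|^2-\frac12\gamma_N^2\ge\frac\sigma2R^2 .
\]
Thus $f(q_N)-f_*\ge\tau_NR^2/2$. Together with Section~\ref{sec:reduction}, this proves the theorem.\qed

\section{Proof that one random bit helps}\label{sec:random}

We randomize the momentum coefficient at the last query. Put $n=N-1\ge1$ and $v_k=z_k-y_k$. We run the perturbed method of Section~\ref{sec:upper} with $\delta_0=\delta_0'=0$ and
\begin{equation}\label{eq:pert}
\begin{aligned}
\delta_k&=\varepsilon^2\alpha_kv_{k-1},&\delta_k'&=\varepsilon^2\alpha_k'v_{k-1}\qquad(1\le k<n),\\
\delta_n&=(\pm\varepsilon+\varepsilon^2\alpha_n)v_{n-1},\qquad&\delta_n'&=(\mp r_n\varepsilon+\varepsilon^2\alpha_n')v_{n-1}.
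\end{aligned}
\end{equation}
The coin chooses the sign. The constants $\alpha_k,\alpha_k'$ will be chosen first, depending only on $N$ and $\nu$, and then $\varepsilon\in(0,1)$ will be taken small. Both methods commute with translations and scalings, so we assume $x_*=0$, $f_*=0$, and $\|x_0\|=1$. (The case $x_0=x_*$ is trivial.)

If a quantity $X$ takes the values $X^{(+)}$ and $X^{(-)}$ in the two runs on the same $f$, we write
\[
\bar X=\tfrac12(X^{(+)}+X^{(-)}),\qquad\hat X=\tfrac12(X^{(+)}-X^{(-)}).
\]
Constants in $O(\cdot)$ depend only on $N$, $\nu$, and the $\alpha_k,\alpha_k'$. As $\nabla f$ is $\max\{1,\nu\}$-Lipschitz and vanishes at $0$, all iterates and gradients are $O(1)$, and they differ by $O(\varepsilon)$ between the two runs. Symbols without an index refer to step $n$, and $\Phi$ stands for $\Phi(x_n)$.

Call an expression \emph{removable} if, up to $O(\varepsilon^2)$, it is a linear combination of
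\[
\ip{v_{k-1}}{\bar D_k},\qquad\ip{v_{k-1}}{Z_{k-1}}\qquad(1\le k\le n)
\]
with coefficients that depend only on $N$ and $\nu$. By \eqref{eq:step}, $\bar Z_k=\frac{r_k}{a_k}\bar D_k-Z_{k-1}+O(\varepsilon^2)$. Hence the $\alpha_k,\alpha_k'$ can be chosen so that
\[
\Lambda:=\sum_{k=1}^n\ip{v_{k-1}}{\alpha_k\bar D_k+\alpha_k'\bar Z_k}
\]
cancels any one prescribed removable expression up to $O(\varepsilon^2)$.

Put $T=\calE_n-(1+\nu)f(x_N)\ge0$ and $W=\bar S_n+\bar T+\varepsilon^2$. The following lemma is where we use that both runs see the same function.

\begin{lemma}\label{lem:cross}
We have $\ip{v_-}{\hat s}=\varepsilon\,\Gamma+O(W)$ for a removable expression $\Gamma$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:G} to $x_n^{(+)}$ and $x_n^{(-)}$, in both orders, gives
\begin{equation}\label{eq:c1}
|\hat\Phi-\ip{\bar s}{\hat y}|\le\ip{\hat s}{\hat y}=O(\varepsilon^2).
\end{equation}
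Let $p\in\{x_*,x_{n-1}\}$ and $X=G(p,x_n)\ge0$. Both weights in $S_n$ are positive because $n\ge1$, so $|\hat X|\le\bar X=O(\bar S_n)$. By \eqref{eq:c1}, we also have $\hat X=\ip{\hat s}{\bar y-p^+}+O(\varepsilon^2)$. The two choices of $p$ give $\ip{\hat s}{\bar y}=O(W)$ and $\ip{\hat s}{\bar y-y_-}=O(W)$. Thus
\begin{equation}\label{eq:c2}
\ip{\hat s}{y_-}=O(W),\qquad\ip{\hat s}{\bar D}=O(W).
\end{equation}

Next, apply Lemma~\ref{lem:out} with $x=x_N^{(\pm)}$, $a=a_n$, and the point $p=x_n^{(\mp)}$ from the other run. Here $x-ap^+=uz^{(\pm)}\pm2a\hat y$ and $(1+\nu)uz=\sqrt{1+\nu}\,Z$. Expanding and using \eqref{eq:c1}, we get
\[
(1+\nu)f(x_N^{(\pm)})\le\calE_n^{(\pm)}\mp2a\ip{J}{\hat y}+O(\varepsilon^2),\qquad J=\bar s-\nu\bar Y-\sqrt{1+\nu}\,\bar Z .
\]
That is, $\pm2a\ip J{\hat y}\le T^{(\pm)}+O(\varepsilon^2)$, and so $\ip J{\hat y}=O(W)$. Since $\hat y+\hat s=(1+\nu)\hat x=\varepsilon v_-$, this means
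\begin{equation}\label{eq:c3}
\ip J{\hat s}=\varepsilon\ip J{v_-}+O(W).
\end{equation}
By \eqref{eq:step}, $J=AZ_--B\bar D+O(\varepsilon^2)$, where $A=\frac ra+\sqrt{1+\nu}>0$ and $B=\nu+\frac1a+\frac ra\sqrt{1+\nu}$. By \eqref{eq:c2} and $Z_-=e_-(v_-+y_-)$, the left-hand side of \eqref{eq:c3} is $Ae_-\ip{v_-}{\hat s}+O(W)$. The claim follows with $\Gamma=\ip{v_-}{AZ_--B\bar D}/(Ae_-)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
We have $\hat D=a(\varepsilon v_--\hat s)$ and $\hat Z=r\hat y-r\varepsilon v_-=-r\hat s$. Since $r^2=2a+\nu a^2=a+ac$,
\[
\ip{\hat\delta}{\hat D}+\ip{\hat\delta'}{\hat Z}-\frac12\|\hat\delta'\|^2=-\frac{\nu a^2}2\varepsilon^2\|v_-\|^2+ac\,\varepsilon\ip{v_-}{\hat s}.
\]
The first term on the right is the gain from nonconvexity. Sum \eqref{eq:lyap} over $k$, average over the two runs, discard the terms $-S_k$ with $k<n$, and apply Lemma~\ref{lem:cross}. This gives
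\begin{equation}\label{eq:r1}
(1+\nu)\mathbb Ef(x_N)-\calE_{-1}\le-(1-O(\varepsilon))(\bar S_n+\bar T)+\varepsilon^2\Big(-\frac{\nu a^2}2\|v_{n-1}\|^2+ac\,\Gamma+\Lambda\Big)+O(\varepsilon^3).
\end{equation}

The vector $v_{n-1}$ may vanish, so we move the gain back to the first step. For $1\le k<n$, the vector
\[
a_kv_k-a_{k-1}v_{k-1}=a_kz_k-a_{k-1}z_{k-1}-D_k
\]
is a fixed linear combination of $D_k$ and $Z_{k-1}$ up to $O(\varepsilon^2)$. Hence the inner product in
\[
\|a_kv_k\|^2\ge\|a_{k-1}v_{k-1}\|^2+2\ip{a_{k-1}v_{k-1}}{a_kv_k-a_{k-1}v_{k-1}}
\]
is removable. Summing over $k$, we see that $\|a_{n-1}v_{n-1}\|^2$ is at least $\|a_0v_0\|^2$ plus a removable expression. Moreover, $v_0=-\frac{e_{-1}}{e_0}\nabla f(x_0)$, by \eqref{eq:method} and $r_0=e_0+e_{-1}$. Insert this bound into \eqref{eq:r1}, and choose the $\alpha_k,\alpha_k'$ so that $\Lambda$ cancels the sum of the removable terms. For all sufficiently small $\varepsilon$, we obtain
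\begin{equation}\label{eq:r2}
(1+\nu)\mathbb Ef(x_N)\le\frac{\sigma+\nu}2-C_1\varepsilon^2\|\nabla f(x_0)\|^2+C_2\varepsilon^3,
\end{equation}
where $C_1,C_2>0$ depend only on $N$ and $\nu$.

It remains to handle small initial gradients. Suppose $\|\nabla f(x_0)\|\le\eta\le1$. By induction, all iterates of both runs lie within $O(\eta)$ of $x_0$, uniformly in $\varepsilon\in(0,1)$. Proposition~\ref{prop:interp} with $p=x_*$ and $q=x_N$ then gives $(1+\nu)f(x_N)\le\frac\nu2+O(\eta)$. Fix $\eta>0$ so that this is at most $\frac\nu2+\frac\sigma4$. Then fix $\varepsilon\le C_1\eta^2/(2C_2)$ small enough for \eqref{eq:r2} to hold. Whatever the value of $\|\nabla f(x_0)\|$,
\[
(1+\nu)\mathbb Ef(x_N)\le\frac{\sigma+\nu}2-\min\Big\{\frac\sigma4,\frac{C_1\varepsilon^2\eta^2}2\Big\}.\qedhere
\]
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:gd}}\label{app:gd}

Let $\tau$ be the maximum in the statement. Call a family $(x_i,g_i,f_i)_{i\in\{0,\ldots,N,*\}}$ \emph{admissible} if $g_*=0$ and $x_{k+1}=x_k-\gamma g_k$ for $0\le k<N$. With $x_i^+=x_i-g_i$, put
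\[
Q_{i,j}=f_j-f_i+\ip{g_j}{x_i-x_j}+\frac12\|g_i-g_j\|^2-\frac{\tau_\infty}2\|x_i^+-x_j^+\|^2 .
\]
Let $\mathcal P$ consist of the pairs $(k,k+1)$, $(k+1,k)$, and $(N,k)$ with $0\le k<N$. We use two results of Kim, neither of which restricts the sign of $\mu$. All inequalities in them are meant to hold for every admissible family.
\begin{enumerate}[label=(\alph*)]
\item \cite[Lemma~4.3]{kim} There are $\pi_{i,j}\ge0$ such that
\[
\sum_{(i,j)\in\mathcal P}\pi_{i,j}Q_{i,j}\ge\frac12\Big(\frac1\tau-1\Big)\|g_N\|^2-f_0+f_N .
\]
\item \cite[Theorems~3.1 and 3.2, Lemma~3.7]{kim} If $\pi_{i,j}\ge0$ and
\[
Q_{N,*}+\sum_{(i,j)\in\mathcal P}\pi_{i,j}Q_{i,j}\ge\frac1{2\tau}\|g_N\|^2-f_0+f_*-\frac12\|x_N^+-x_*\|^2,
\]
then there are $\lambda_{i,j}\ge0$ such that $\sum_{i,j}\lambda_{i,j}Q_{i,j}\ge f_N-f_*-\frac\tau2\|x_0-x_*\|^2$.
\end{enumerate}
In \cite{kim}, the term $-\frac12\|x_N^+-x_*\|^2$ is removed, and this is the step that needs $\mu\ge0$. We keep the term. Since
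\[
Q_{N,*}=f_*-f_N+\frac12\|g_N\|^2-\frac{\tau_\infty}2\|x_N^+-x_*\|^2
\]
and $\tau_\infty<1$, statement (a) implies the hypothesis of (b). On a run of gradient descent, all $Q_{i,j}$ are nonpositive by Proposition~\ref{prop:interp}. This proves the bound.

The second term of the maximum is attained by $f(x)=x^2/2$. Denote the first term by $\theta\in(0,1)$, and put $\eta=1+\gamma\nu$. We adapt the piecewise quadratic example of \cite{thg}. Let $f$ be the even function on $\R$ with $f(0)=0$ and
\[
f'(x)=\min\{x,(\theta-\nu(x-\theta))_+\}\qquad\text{for }x\ge0 .
\]
Then $f\in\calF$ and $x_*=0$. Starting from $x_0=1$, we get $f'(x_k)=\theta\eta^{k-2N}\in(0,\theta)$ for $k\le N$, so the iterates stay in the concave part of $f$. Therefore $2f(x_N)=\theta^2+\theta^2(1-\eta^{-2N})/\nu=\theta$.\qed

\section{Proof of Proposition~\ref{prop:size}}\label{app:size}

Define $\vartheta_k>0$ by $\sqrt\nu\,u_k=\sqrt\sigma\sinh\vartheta_k$, so that $e_k=\sqrt\sigma\cosh\vartheta_k$. Put $\Delta_k=\arcosh c_k$ and $\Delta=\arcosh(1+\nu)$. By \eqref{eq:rot}, $\vartheta_{k-1}=\vartheta_k+\Delta_k$. For $\Theta_N=\vartheta_{-1}$, we thus have $\sigma=\nu/\sinh^2\Theta_N$ and
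\[
\tau_N=\tau_\infty\coth^2\Theta_N,\qquad\Theta_N=\arsinh\sqrt\nu+\sum_{k=0}^{N-1}\Delta_k .
\]
Since $\Delta_k=2\arsinh\sqrt{\nu a_k/2}$ and $\arsinh$ is concave on $[0,\infty)$, we have $\sqrt{a_k}\,\Delta\le\Delta_k\le\Delta$. Also, $\sinh(\vartheta_k+\Delta_k)\ge\exp(\Delta_k)\sinh\vartheta_k$, so $\Delta_k\le\log(u_{k-1}/u_k)$. As $u\mapsto(1-u)^{-1/2}$ is increasing,
\[
0\le\sum_{k=0}^{N-1}(\Delta-\Delta_k)\le\sum_{k=0}^{N-1}\Big(\frac1{\sqrt{1-u_k}}-1\Big)\log\frac{u_{k-1}}{u_k}\le\int_0^1\Big(\frac1{\sqrt{1-u}}-1\Big)\frac{du}u=\log4 .
\]
This proves the proposition.\qed

\end{document}
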